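\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\hR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\dvp}{\operatorname{div}_{\pi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pa}{\partial}

\begin{document}
\title[A short proof of Fisher information decay]{A short proof of Fisher
information decay for time inhomogeneous stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Fisher information decay theorem of
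Feng, Zuo and Li for degenerate, irreversible diffusions whose coefficients
depend on time and space. We first differentiate the Hamilton--Jacobi equation of
the logarithmic density ratio along the vector fields that define the Fisher
information. We then extract one divergence and complete one square. The result
is a pointwise balance law containing exactly their Hessian matrix, and the
theorem is its integral. No Gamma operator or Bochner formula is needed. The same
calculation gives a decay criterion free of their structure condition. An example
shows that the vanishing of boundary terms, which the original proof takes for
granted, has to be assumed.
\end{abstract}

\maketitle

\section{Introduction}
Diffusions with time-dependent coefficients appear in sampling and in global
optimization whenever a temperature, a friction or a preconditioner is tuned
during the run. Their density $p$ is naturally compared with a moving reference
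density $\pi$. Feng, Zuo and Li \cite[Theorem 2]{FZL} proved that a lower bound
on an explicit Hessian matrix $\fR$ makes a weighted Fisher information of $p$
relative to $\pi$ decay, up to a source term. Their theorem allows degenerate
noise, irreversible drift and variable coefficients at the same time.

This paper derives that theorem, with the same matrix, rate and source term,
from one pointwise identity. The proof of the identity takes about a page and
uses only the product rule and the chain rule.

The study of Fisher information along a diffusion goes back to Bakry and
\'Emery \cite{BE}. Irreversible drifts were treated in \cite{ACJ,FJ}, and
degenerate noise in \cite{Villani,AE,BG,Mon}. The commutation hypothesis of
\cite{BG} was removed by Feng and Li \cite{FL19}, who then introduced $\fR$ for
time-homogeneous equations in \cite{FL21}. The recent work \cite{EF} treats
time-dependent diffusion matrices that are constant in space. We know of no proof
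of the general theorem other than the one in \cite{FZL}. It differentiates two
functionals separately, through four lemmas and three Gamma operators. It then
imports an integral identity from \cite{FL19} and the information Bochner formula
\cite[Theorem 3]{FL21}.

In comparison, we do not split the dynamics into reversible and irreversible
parts, we treat the two functionals together, and we integrate only at the end.
The simplification comes from the operator $\Box$ in
Proposition \ref{prop:box}. It is both the Fokker--Planck operator conjugated by
$p$ and the linearization of the equation for $\log(p/\pi)$. Third derivatives
therefore cancel at once, and the terms in $\nabla\cdot(\pi\gamma)$ that are
tracked through the four lemmas of \cite{FZL} never arise. Neither imported
result is used.

The ingredients have precedents. Applying a linearized operator to the squared
gradient of a logarithm is Bernstein's technique as used by Li and Yau \cite{LY},
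and pairing the result with a solution of the adjoint equation is the idea of
\cite{Evans}. The operator $\Box$ describes the time-reversed diffusion, and time
reversal was used for Fisher information by Fontbona and Jourdain \cite{FJ}.
Our first step is close to the commutator computations of Villani
\cite[Section 6]{Villani} and Monmarch\'e \cite[Lemmas 5 and 8]{Mon}. The
divergence that we extract from the cubic term is the correction term of
\cite{FL19}, and the square that we complete is the one in \cite{FL21}.

Section \ref{sec2} fixes the setting. Section \ref{sec3} states and proves the
theorem. Section \ref{sec4} recovers the matrices for Langevin dynamics, and
Section \ref{sec5} shows that a condition at infinity is necessary. The Appendix
matches our expression for $\fR$ with the one in \cite{FZL}, term by term.

\section{Setting}\label{sec2}
This section introduces the equation, the operator $\Box$, the Lyapunov
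functional and the Hessian matrix.

\subsection{General setting}
Let $d=n+m$, and consider the It\^o equation
\[
dX_t=b(t,X_t)\,dt+\sqrt2\,a(t,X_t)\,dB_t
\]
in $\hR^d$, with smooth coefficients $b\in\hR^d$ and $a\in\hR^{d\times n}$. For a
vector field $Y$, the derivative $\nabla_Y=\la Y,\nabla\ra$ acts on functions,
and $[Y,Y']=\nabla_YY'-\nabla_{Y'}Y$. All scalar differential operators act on
vector fields componentwise. The generator is
$L=\tr(aa^\ts\nabla^2)+\nabla_b$, and the density $p(t,x)$ of $X_t$ solves
\[
\pa_tp=L^*p,\qquad L^*\rho=\nabla\cdot\big(\nabla\cdot(\rho\,aa^\ts)-\rho b\big).
\]
Let $\pi(t,x)$ be a reference density. We take $p$ and $\pi$ positive and smooth;
see Remark \ref{rem:C2} for $\pi\in C^2$. The H\"ormander condition in
\cite{FZL} serves to make $p$ smooth, and we make no other use of it.

\subsection{Time dependent density ratio}
Write $\dvp Y=\pi^{-1}\nabla\cdot(\pi Y)$. The non-gradient field and the
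correction term of \cite{FZL} are
\[
\gamma=\frac{\nabla\cdot(\pi aa^\ts)}{\pi}-b,\qquad
\cR=\frac{\pa_t\pi-\nabla\cdot(\pi\gamma)}{\pi}=\frac{(\pa_t-L^*)\pi}{\pi}.
\]
We set
\[
f=\log\frac p\pi,\qquad c=b+2\gamma,\qquad K=\tr(aa^\ts\nabla^2)+\nabla_c,\qquad
\Box=\pa_t-K-2\la aa^\ts\nabla f,\nabla\ra .
\]

\begin{proposition}\label{prop:box}
For every smooth function $\phi$,
\begin{align}
(\pa_t-L^*)(p\phi)&=p\,\Box\phi,\label{conj}\\
\pa_tf&=Kf+|a^\ts\nabla f|^2-\cR.\label{HJ}
\end{align}
\end{proposition}
\begin{proof}
For a smooth $\rho>0$, the product rule gives
\[
(\pa_t-L^*)(\rho\phi)=\phi\,(\pa_t-L^*)\rho+\rho\Big(\pa_t\phi
-\tr(aa^\ts\nabla^2\phi)
-\Big\la\frac{2\nabla\cdot(\rho\,aa^\ts)}{\rho}-b,\nabla\phi\Big\ra\Big).
\]
The vector paired with $\nabla\phi$ is $c$ if $\rho=\pi$, and
$c+2aa^\ts\nabla f$ if $\rho=p$. Taking $\rho=p$ gives \eqref{conj}. Taking
$\rho=\pi$ and $\phi=e^f$ gives \eqref{HJ}.
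\end{proof}

\subsection{Lyapunov functional and Hessian matrix}
Let $z(t,x)\in\hR^{d\times m}$ be smooth, with $M=aa^\ts+zz^\ts$ invertible. The
columns
\[
(e_1,\dots,e_d)=(a_1,\dots,a_n,z_1,\dots,z_m)
\]
of $a$ and $z$ then form a frame. \emph{Repeated indices are summed, over
$1\le i,l\le n$, $1\le j\le m$ and $1\le k\le d$.} Superscripts denote
coordinates in the frame, so that $Y=Y^ke_k$. The Lyapunov functional is
\[
\mathrm I_{a,z}(t)=\int q\,dx,\qquad q=p\,\la\nabla f,M\nabla f\ra .
\]
Put $P_{ij}=\nabla_{z_j}a_i$ and $Q_{ij}=\nabla_{a_i}z_j$. We assume the
structure condition of \cite[Assumption 1]{FL21} and \cite[(8)]{FZL}, namely that
each $P_{ij}$ lies in the span of $a_1,\dots,a_n$.\footnote{In
\cite[(8)]{FZL} the indices are printed as starting from $0$, which would bring
in the drift and an undefined field $\mathbf Z_0$. That condition is imposed there
in order to apply the Bochner formula of \cite{FL21}, whose hypothesis has
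indices starting from $1$, and we read it accordingly. Remark \ref{rem:free}
covers arbitrary frames.} Thus
\begin{equation}\label{structure}
[z_j,a_i]=P_{ij}-Q_{ij},\qquad P_{lj}=P_{lj}^i\,a_i .
\end{equation}

\begin{definition}[Hessian matrix]\label{def:R}
For a fixed vector $U\in\hR^d$, write $U(Y)=\la U,Y\ra$ and define
\begin{align*}
W&=2U(a_i)U(P_{ij})\,z_j-2U(z_j)U(Q_{ij})\,a_i,\\
N_i&=U(a_l)[a_i,a_l]-U(z_j)P_{ij}+\big(U(P_{ij}-Q_{ij})+U(a_l)P_{lj}^i\big)z_j,\\
D_{ik}&=U(\nabla_{a_i}e_k),\qquad \Lambda_{ik}=D_{ik}+N_i^k,\\
\fR_0&=U(e_k)\,U(Ke_k-\nabla_{e_k}c),\qquad \fR_\pi=\dvp W .
\end{align*}
The Hessian matrix is the symmetric matrix $\fR(t,x)$ such that
\[
\la U,\fR U\ra=\fR_0+\fR_\pi+|D|^2-|\Lambda|^2,
\]
where $|\cdot|$ is the Frobenius norm.
\end{definition}
This is the matrix of \cite{FZL} with its terms collected, as the Appendix
verifies.

\section{Time dependent Fisher information decay}\label{sec3}
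In this section, we deduce the theorem from a pointwise balance law for $q$, and
then prove that law. From now on $U=\nabla f$, and the quantities in
Definition \ref{def:R} are evaluated at this $U$.

\subsection{Fisher information decay}
The source and the flux in the balance law are
\[
\sigma=\dvp(M\nabla\cR),\qquad J=qb-\nabla\cdot(q\,aa^\ts)-2pF,
\qquad\text{where } F=W-M\nabla\cR .
\]
The integral of the source against $p$ is the function $\mathrm A+\mathrm Z$ of
\cite{FZL}:
\[
\mathrm A(t)+\mathrm Z(t)=\int\big[\nabla\cdot(M\nabla\cR)
+\la\nabla\cR,M\nabla\log\pi\ra\big]p\,dx=\int\sigma p\,dx .
\]
The computations in \cite{FZL} take for granted that integrals converge and that
divergences integrate to zero. We need only the following part of this
convention. Without it the theorem is false, by Section \ref{sec5}.

\begin{assumption}[No flux at infinity]\label{ass}
The function $\sigma p$ is integrable on $[t_0,t]\times\hR^d$, and there are
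cutoffs $\chi_\nu\in C_c^\infty(\hR^d;[0,1])$, tending to $1$ pointwise, with
$\int_{t_0}^t\big|\int\la J,\nabla\chi_\nu\ra\,dx\big|\,ds\to0$.
\end{assumption}
Indeed, if $\nabla\cdot J$ is integrable on $[t_0,t]\times\hR^d$ and
$\int\nabla\cdot J\,dx=0$, then any cutoffs will do, by dominated convergence.

\begin{theorem}[Fisher decay, {\cite[Theorem 2]{FZL}}]\label{thm}
In the setting above, let $\lambda$ be an integrable real function on $[t_0,t]$
such that
\begin{equation}\label{curv}
\fR-\tfrac12\pa_tM\succeq\lambda M\qquad\text{on }[t_0,t]\times\hR^d .
\end{equation}
Then, under Assumption \ref{ass},
\[
\mathrm I_{a,z}(t)\le e^{-2\int_{t_0}^t\lambda(\tau)d\tau}
\Big(\mathrm I_{a,z}(t_0)+\int_{t_0}^t2\big[\mathrm A(s)+\mathrm Z(s)\big]
e^{2\int_{t_0}^s\lambda(\tau)d\tau}ds\Big).
\]
\end{theorem}
\begin{proof}
Proposition \ref{prop:balance} below and \eqref{curv} give
$\pa_tq+2\lambda q\le2\sigma p-\nabla\cdot J$. Multiply by $\chi_\nu(x)E(s)$,
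where $E(s)=e^{2\int_{t_0}^s\lambda}$, and integrate over $[t_0,t]\times\hR^d$:
\[
E(t)\int\chi_\nu\,q(t,x)\,dx\le\mathrm I_{a,z}(t_0)
+\int_{t_0}^tE(s)\int\big(2\chi_\nu\sigma p+\la J,\nabla\chi_\nu\ra\big)dx\,ds .
\]
Let $\nu\to\infty$. Use Fatou's lemma on the left, and Assumption \ref{ass} with
dominated convergence on the right.
\end{proof}

\subsection{Pointwise dissipation}
Write $H(Y,Y')=\la Y,\nabla^2f\,Y'\ra$ and $G_{ik}=H(a_i,e_k)$.

\begin{proposition}[Balance law]\label{prop:balance}
At every point $(t,x)$,
\begin{equation}\label{balance}
\pa_tq+\nabla\cdot J=-2p\Big(|G+\Lambda|^2
+\big\la U,(\fR-\tfrac12\pa_tM)U\big\ra-\sigma\Big).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: differentiate along the frame.} For a vector field $Y$, let
$w=U(Y)=\nabla_Yf$. The product rule gives
\begin{align*}
Kw&=\la KU,Y\ra+2H(a_i,\nabla_{a_i}Y)+U(KY),\\
\nabla_YKf&=\la KU,Y\ra+2H(a_i,\nabla_Ya_i)+U(\nabla_Yc),\\
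\nabla_Y|a^\ts\nabla f|^2&=2U(a_i)\big(\nabla_{a_i}w+U([Y,a_i])\big).
\end{align*}
Applying $\nabla_Y$ to \eqref{HJ} therefore yields
\[
\Box w=U(\pa_tY)-U(KY-\nabla_Yc)-2H(a_i,[a_i,Y])+2U(a_i)U([Y,a_i])-\nabla_Y\cR .
\]
Insert this in $\frac12\Box(w^2)=w\,\Box w-|a^\ts\nabla w|^2$, and sum over
$Y=e_1,\dots,e_d$. For $Y=e_k$ we have $\nabla_{a_i}w=G_{ik}+D_{ik}$. In the
cubic term $2U(e_k)U(a_i)U([e_k,a_i])$, the part with $k\le n$ vanishes by
antisymmetry of the bracket, and the rest equals $U(W)$ by \eqref{structure}.
Hence
\begin{equation}\label{step1}
\tfrac12\Box\la U,MU\ra=\tfrac12\la U,(\pa_tM)U\ra-\fR_0-|G+D|^2
-2U(e_k)H(a_i,[a_i,e_k])+U(F).
\end{equation}

\emph{Step 2: extract a divergence.} Since $U=\nabla\log p-\nabla\log\pi$,
\begin{equation}\label{step2}
U(F)=p^{-1}\nabla\cdot(pF)-\dvp F=p^{-1}\nabla\cdot(pF)-\dvp W+\sigma .
\end{equation}
Here $W$ depends on $x$ also through $U$. The terms of $\dvp W$ in which $U$ is
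not differentiated make up $\fR_\pi$, so
\[
\dvp W=\fR_\pi+2U(P_{ij}-Q_{ij})H(a_i,z_j)+2U(a_l)H(P_{lj},z_j)
-2U(z_j)H(a_i,Q_{ij}).
\]
By \eqref{structure}, $H(P_{lj},z_j)=P_{lj}^iH(a_i,z_j)$ and
$[a_i,z_j]-Q_{ij}=-P_{ij}$. Consequently
\begin{equation}\label{linear}
\dvp W+2U(e_k)H(a_i,[a_i,e_k])=\fR_\pi+2H(a_i,N_i)=\fR_\pi+2G_{ik}N_i^k .
\end{equation}

\emph{Step 3: complete the square.} Since $\Lambda_{ik}=D_{ik}+N_i^k$,
\[
|G+D|^2+2G_{ik}N_i^k=|G+\Lambda|^2+|D|^2-|\Lambda|^2 .
\]
Together with \eqref{step1}--\eqref{linear} and Definition \ref{def:R}, this gives
\[
\tfrac12\Box\la U,MU\ra-p^{-1}\nabla\cdot(pF)
=-|G+\Lambda|^2-\big\la U,(\fR-\tfrac12\pa_tM)U\big\ra+\sigma .
\]
Multiply by $2p$. By \eqref{conj}, the left side becomes
$(\pa_t-L^*)q-2\nabla\cdot(pF)=\pa_tq+\nabla\cdot J$.
\end{proof}

The proof of Theorem \ref{thm} is complete. We add three remarks on its
hypotheses.

\begin{remark}[Removing the structure condition]\label{rem:free}
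The fields $P_{ij}$ and $Q_{ij}$ entered the proof only through
\eqref{structure}. For an arbitrary frame, choose any smooth fields $P_{ij}$ in
the span of $a_1,\dots,a_n$, and set $Q_{ij}=P_{ij}-[z_j,a_i]$. Then
Proposition \ref{prop:balance} and Theorem \ref{thm} hold with the resulting
$\fR$ and $J$. One may always take $P_{ij}=0$. One may also take
$P_{ij}=(\nabla_{z_j}a_i)^la_l$, which returns the matrix of \cite{FZL} whenever
the structure condition holds.
\end{remark}

\begin{remark}[Checking the flux condition]\label{rem:flux}
We have
$\int\la J,\nabla\chi_\nu\ra\,dx=\int(qL\chi_\nu-2p\nabla_F\chi_\nu)\,dx$. Take
$\chi_\nu(x)=\chi(x/\nu)$ with $\chi=1$ near the origin. By dominated convergence,
the limit in Assumption \ref{ass} holds as soon as
\[
\int_{t_0}^t\!\int\Big(\frac{|a|^2q}{1+|x|^2}
+\frac{|b|\,q+|F|\,p}{1+|x|}\Big)dx\,ds<\infty .
\]
This condition involves only first derivatives of $p$.
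\end{remark}

\begin{remark}[Regularity of $\pi$]\label{rem:C2}
It suffices that $\pi\in C^2$, as in \cite{FZL}, provided that the derivatives
$\nabla\cR$ and $\nabla^2\cR$ in the statement exist and are continuous. Indeed,
\eqref{balance} does not use $\int\pi\,dx=1$, so we may apply it with $\log\pi$
mollified. The terms containing $\cR$ combine into $2\la pMU,\nabla\cR\ra$. As
the mollification is removed, $pMU$, $q$ and $W$ converge locally in $C^1$, while
$\cR$, $\fR$, $G$ and $\Lambda$ converge locally uniformly. So \eqref{balance}
holds in the sense of distributions, which is all that the proof of
Theorem \ref{thm} uses.
\end{remark}

\section{Example I: Langevin dynamics}\label{sec4}
In this example, $a$ and $z$ depend on $t$ only. Then $W$, $D$ and $\Lambda$
vanish, and Definition \ref{def:R} reduces to
\[
\la U,\fR U\ra=-\la U,\nabla_{MU}\,c\ra .
\]
For the overdamped dynamics with an irreversible drift, take $m=0$,
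$a=\sqrt{\beta(t)}\,\mathbb I$, $b=-\nabla V-\gamma$ and
$\pi\propto e^{-V/\beta(t)}$. Then $c=-\nabla V+\gamma$, and
\[
\fR=\beta(t)\Big(\nabla^2V-\tfrac12\big(\nabla\gamma+(\nabla\gamma)^\ts\big)\Big).
\]
For the underdamped dynamics in the variables $(x,v)\in\hR^2$, take
$a=(0,\sqrt{r(t)})^\ts$, $b=(v,-rv-V')^\ts$, $\pi\propto e^{-V(x)-v^2/2}$ and a
constant $z=(\zeta_1,\zeta_2)^\ts$ with $\zeta_1\ne0$. Then $\cR=0$,
$c=(-v,V'-rv)^\ts$, and
\[
\fR=\begin{pmatrix}
\zeta_1\zeta_2&\frac12(r+r\zeta_1\zeta_2+\zeta_2^2-\zeta_1^2V'')\\[2pt]
\frac12(r+r\zeta_1\zeta_2+\zeta_2^2-\zeta_1^2V'')&r^2+r\zeta_2^2-\zeta_1\zeta_2V''
\end{pmatrix}.
\]
These agree with the matrices in \cite[Sections 4--6]{FZL}. In the underdamped
case with $V''$ bounded, Remark \ref{rem:flux} shows that Assumption \ref{ass}
holds whenever $\mathrm I_{a,z}$ is integrable on $[t_0,t]$.

\section{Example II: flux from infinity}\label{sec5}
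This example shows that the flux condition cannot be dropped, even when every
quantity in the theorem is smooth and finite. Let $n=1$, $m=0$, and
\[
a=e^{-x},\qquad b=e^{-2x}-e^{-x},\qquad p=\tfrac12e^{3x-e^x},\qquad
\pi=\tfrac1{16}e^{3x-e^x/2}.
\]
Both $p$ and $\pi$ are probability densities, and $(a^2p)'=bp$. The scale density
$1/(a^2p)=2e^{e^x-x}$ is integrable at neither end of $\hR$. Hence the diffusion
does not explode, and $p$ is its stationary density. We compute
\[
af'=-\tfrac12,\quad\gamma=\tfrac12e^{-x},\quad c=e^{-2x},\quad\fR=2e^{-4x},\quad
\cR=\tfrac14-e^{-x},\quad\sigma=-\tfrac12e^{-2x}.
\]
So \eqref{curv} holds with $\lambda=0$, while $\mathrm I_{a,z}\equiv\frac14$ and
$\mathrm A+\mathrm Z\equiv-\frac14$. The conclusion of Theorem \ref{thm} would
read $\frac14\le\frac14-\frac12(t-t_0)$, which is false for $t>t_0$. The balance
law still holds, but its flux $J=e^{-e^x}$ tends to $1$ at $-\infty$ and to $0$
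at $+\infty$.

\section{Discussion}
We have obtained the decay theorem of \cite{FZL} by integrating the identity
\eqref{balance}, in which the only discarded term is $|G+\Lambda|^2$. The
identity separates the algebra, which is local, from the behavior at infinity.
It also places the Hessian matrix in a family indexed by the fields $P_{ij}$.
Which member of this family gives the best rate for a given diffusion is a
question for further work.

\section*{Appendix}
We check that Definition \ref{def:R} gives the matrix of \cite[Appendix]{FZL}.
That matrix is defined, with interpolation parameter $\beta=0$, by the quadratic
form
\[
(\fR_a+\fR_z+\fR_{\gamma_a}+\fR_{\gamma_z})+\fR_\pi
+(|\mathsf D|^2+|\mathsf E|^2)-(|\Lambda_1|^2+|\Lambda_2|^2).
\]
We show that its four groups are our $\fR_0$, $\fR_\pi$, $|D|^2$ and
$|\Lambda|^2$. Here $U$ is again a fixed vector.

\smallskip
(i) Let $g=aa^\ts\nabla\log\pi$. Then
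$c=\nabla_{a_i}a_i+g+(\nabla\cdot a_i)a_i+\gamma$, so
\begin{align*}
KY-\nabla_Yc={}&\nabla_{\nabla_{a_i}a_i}Y+\nabla^2Y(a_i,a_i)
-\nabla_{\nabla_Ya_i}a_i-\nabla^2a_i(Y,a_i)\\
&+[g,Y]+(\nabla\cdot a_i)[a_i,Y]-\big(\nabla_Y(\nabla\cdot a_i)\big)a_i+[\gamma,Y].
\end{align*}
Apply $U(Y)U(\cdot)$, and sum over the columns $Y$ of $a$. The first seven terms
give the seven terms of $\fR_a$, in their printed order. (The symbols
$\nabla a\,\circ$ and $\nabla^2a\,\circ$ there stand for contraction over $i$ with
$\nabla\cdot a_i$ and with its gradient.) The eighth term gives
\[
\tfrac12\la U,\nabla_\gamma(aa^\ts)U\ra-U(\nabla_{aa^\ts U}\gamma)=\fR_{\gamma_a}.
\]
Summing over the $m$ columns of $z$ instead gives $\fR_z+\fR_{\gamma_z}$.

\smallskip
(ii) The first half of $W$ contributes to $\dvp W$ the expression
\begin{align*}
&2U(a_i)\,U\Big((\nabla\cdot z_j)\nabla_{z_j}a_i+\nabla_{\nabla_{z_j}z_j}a_i
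+\nabla^2a_i(z_j,z_j)\Big)\\
&\qquad+2U(\nabla_{z_j}a_i)U(\nabla_{z_j}a_i)
+2(\nabla_{z_j}\log\pi)\,U(\nabla_{z_j}a_i)U(a_i).
\end{align*}
These are the first two lines of the printed $\fR_\pi$. Exchanging $a$ with $z$
and changing the sign gives the second half of $W$, and the last two printed
lines.

\smallskip
(iii) By definition, $D$ is the block matrix $(\mathsf D,\mathsf E)$. The
coefficients $\lambda^{\mu l}_k$ and $\omega^{\mu j}_k$ of \cite{FZL} are the
frame coordinates $(\pa_{x_\mu}a_l)^k$ and $(\pa_{x_\mu}z_j)^k$. Put
\[
T_i=U(a_l)[a_i,a_l]+U(z_j)(Q_{ij}-P_{ij})-U(z_j)Q_{ij}.
\]
The printed formulas then read
\[
(\Lambda_1)_{il}=T_i^l+\mathsf D_{il},\qquad
(\Lambda_2)_{ij}=T_i^{n+j}+U(a_l)P_{lj}^i+U(P_{ij})-U(Q_{ij})+\mathsf E_{ij}.
\]
The two occurrences of $Q_{ij}$ in $T_i$ cancel, and so
$(\Lambda_1,\Lambda_2)=\Lambda$.

\begin{thebibliography}{99}

\bibitem{ACJ} A.~Arnold, E.~Carlen and Q.~Ju, Large-time behavior of
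non-symmetric Fokker--Planck type equations, \emph{Commun. Stoch. Anal.} 2
(2008), 153--175.

\bibitem{AE} A.~Arnold and J.~Erb, Sharp entropy decay for hypocoercive and
non-symmetric Fokker--Planck equations with linear drift, arXiv:1409.5425.

\bibitem{BE} D.~Bakry and M.~\'Emery, Diffusions hypercontractives,
\emph{S\'eminaire de Probabilit\'es} XIX (1985), 177--206.

\bibitem{BG} F.~Baudoin and N.~Garofalo, Curvature-dimension inequalities and
Ricci lower bounds for sub-Riemannian manifolds with transverse symmetries,
\emph{J. Eur. Math. Soc.} 19 (2017), 151--219.

\bibitem{EF} I.~Ekren and Q.~Feng, Langevin versus Kalman--Langevin:
Fisher-information decay beyond quadratic targets, arXiv:2612.03644.

\bibitem{Evans} L.~C.~Evans, Adjoint and compensated compactness methods for
Hamilton--Jacobi PDE, \emph{Arch. Ration. Mech. Anal.} 197 (2010), 1053--1088.

\bibitem{FL19} Q.~Feng and W.~Li, Entropy dissipation for degenerate stochastic
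differential equations via sub-Riemannian density manifold, arXiv:1910.07480.
Earlier title: Generalized Gamma $z$ calculus via sub-Riemannian density manifold.

\bibitem{FL21} Q.~Feng and W.~Li, Hypoelliptic entropy dissipation for stochastic
differential equations, arXiv:2102.00544.

\bibitem{FZL} Q.~Feng, X.~Zuo and W.~Li, Fisher information dissipation for
time-inhomogeneous stochastic differential equations, \emph{J. Mach. Learn. Res.}
25 (2024), no.~392, 1--45. Numbering refers to arXiv:2402.01036.

\bibitem{FJ} J.~Fontbona and B.~Jourdain, A trajectorial interpretation of the
dissipations of entropy and Fisher information for stochastic differential
equations, \emph{Ann. Probab.} 44 (2016), 131--170.

\bibitem{LY} P.~Li and S.-T.~Yau, On the parabolic kernel of the Schr\"odinger
operator, \emph{Acta Math.} 156 (1986), 153--201.

\bibitem{Mon} P.~Monmarch\'e, Generalized $\Gamma$ calculus and application to
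interacting particles on a graph, \emph{Potential Anal.} 50 (2019), 439--466.
Numbering refers to arXiv:1510.05936.

\bibitem{Villani} C.~Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202
(2009), no.~950.

\end{thebibliography}
\end{document}
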